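# The Computational Cost of Tight Inference in Selected Samples under Linear Conditional Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation a valid confidence interval needs in order to come within $\varepsilon$ of the sharp bounds in a selected sample. We consider experiments with bounded outcomes in which the direction of the selection response is the sign of an unknown affine function of $p$ covariates. The size of the response is unrestricted, so any share of units may be indifferent to treatment. For unknown covariate laws with a Poincaré inequality, Gaussian-type tails and bounded marginal densities, we learn the directions to error $\varepsilon$ in $p^{O(\log(1/\varepsilon))}e^{O(\log^4(1/\varepsilon))}$ operations. The best earlier bound known to us requires Gaussian covariates and is exponential in a power of $1/\varepsilon$. This yields intervals for intensive and extensive margin effects whose finite-sample coverage needs no learning rate for any nuisance function. For the intensive margin and Gaussian covariates, we then prove a dichotomy in the statistical query model at every law with finitely many relevant covariates, overlap, and outcome densities bounded above and below. The cost is $p^{\Theta(\log(1/\varepsilon))}$ if a band of indifferent units separates entry from exit, or if exactly one of the two occurs. Otherwise it is $O(p^4)$ for every $\varepsilon$.

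**Keywords:** Lee bounds; Massart noise; Maximum score; Partial identification; Statistical queries

**JEL classification:** C14, C21, C24, C63

## 1 Introduction

This paper asks what it costs to report a valid confidence interval that is nearly as short as the identified set in a selected sample. Outcomes such as wages are seen only for units that select into observation, and treatment can move units both into and out of the sample. Conditional monotonicity lets the direction of this response depend on covariates. It gives sharp bounds at the intensive margin (Semenova, 2025) and at the extensive margin (Heiler, Kaufmann and Veliyev, 2024, henceforth HKV).

HKV show that these bounds are irregular exactly when treatment leaves selection unchanged on a covariate set of positive probability. They restore regularity by widening the bounds, and they assume that the selection probabilities can be learned at a prescribed rate. This leaves open whether some loss of tightness is unavoidable, and what it takes to reduce it.

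We answer these questions when the direction of the response is the sign of an affine index of $p$ covariates. With unlimited computation the problem is easy. Maximum score estimation recovers the directions to error $\varepsilon$ from $O(p/\varepsilon^2)$ observations, however many units are indifferent. The difficulty is that validity depends on solving that optimization problem. A learner that overlooks a group of defiers produces an interval that is too short.

Our first result is an algorithm that provably finds the directions (Theorem 5.1). With $L=\lceil\log(1/\varepsilon)\rceil$, it uses $(pL)^{O(L)}$ observations and $p^{O(L)}e^{O(L^4)}$ operations. It requires no margin condition and no smoothness of the selection probabilities. The covariate law may be unknown and non-Gaussian, subject to Assumption 3.3. The theorem also covers the binary response model of Manski (1975). To our knowledge, no quasi-polynomial algorithm was available for that model without a margin condition, even with Gaussian regressors.

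In experiments with bounded outcomes, the algorithm gives intervals for both margins with finite-sample coverage (Corollary 5.1). Estimated trimming points affect their length but not their validity.

Our second result shows that the order of the exponent cannot be improved by procedures that work through estimated moments, and it identifies the laws that are responsible (Theorem 6.1). Take a law with Gaussian covariates, overlap, and outcome densities bounded above and below, and add irrelevant Gaussian covariates. We ask for coverage of the intensive margin effect over the whole model and for tightness at this one law. There are only two cases. If compliers and defiers are separated by a band of indifferent units, or if exactly one type is present, the cost is $p^{\Theta(\log(1/\varepsilon))}$. Otherwise a procedure tuned to the law achieves any $\varepsilon$ at cost $O(p^4)$.

The lower bound is proved in the statistical query model, and we do not claim it for all algorithms. The constants in the upper bound are large, so it is a complexity result rather than a proposal for software.

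Section 2 reviews the literature and Section 3 states the model. Section 4 builds intervals from a direction rule, and Section 5 computes the rule. Section 6 contains the dichotomy. Section 7 concludes. Proofs are in the Appendix.

## 2 Literature

Trimming bounds are due to Zhang and Rubin (2003) and Lee (2009). Semenova (2025) and HKV obtain inference under conditional monotonicity from convergence rates for the nuisance functions. Luedtke and van der Laan (2016) and Whitehouse et al. (2025) treat ties in the related optimal value problem, using rates and conditions on near-ties. These papers take the learner as given. We restrict the directions and the covariate law instead, so neither set of assumptions contains the other.

Section 4 uses the dual bounds of Ji, Lei and Spector (2023), which remain valid under misspecified trimming points when the direction is known. We only add an allowance for misclassified units. The benchmark with unlimited computation is the regret bound of Kitagawa and Tetenov (2018).

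In learning theory, our classification problem is that of learning a halfspace under Massart noise whose rate may equal $1/2$. Indifferent units are the points at which it does. With Gaussian covariates, agnostic learning solves the problem in time $p^{\mathrm{poly}(1/\varepsilon)}$ (Kalai et al., 2008). Under a Tsybakov margin condition, which excludes indifference, halfspaces through the origin can be learned in polynomial time for well-behaved covariate laws (Diakonikolas et al., 2021).

The closest work is Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2022). For Gaussian covariates and noise rate up to $1/2$, they give an algorithm with running time $p^{O(\log(1/\varepsilon))}2^{\mathrm{poly}(1/\varepsilon)}$ and a worst-case statistical query lower bound of $p^{\Omega(\log(1/\varepsilon))}$. Theorem 5.1 removes both the exponential factor and Gaussianity. Theorem 6.1 adapts the moment matching of their paper, and of Diakonikolas, Kane and Stewart (2017), to treatment effects. It replaces a worst-case statement by a necessary and sufficient condition on the law.

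Several ingredients of the algorithm have earlier sources. Squared polynomials on bands are used as certificates by Diakonikolas et al. (2020). Random updates from moment tensors appear in Diakonikolas et al. (2022), and random Gaussian reweighting in Barak, Kelner and Steurer (2015). The polynomials in Lemma A.2 and their variance bound are from Li and Liu (2022). The main new step is Lemma A.3. It shows that when no certificate exists, a tensor of *high* order carries the signal. One update then achieves correlation of order $L^{-1/2}$ with the missing direction, rather than a power of $\varepsilon$.

## 3 Model and Monotonicity

We observe independent copies of $W=(YS,S,D,X)$. Here $D$ is a binary treatment, $S=S(D)$ indicates selection, $Y=Y(D)$ is the outcome, and $X\in\mathbb R^p$ with $p\ge2$. Write
$$\tilde X=(1,X')',\qquad s(d,x)=P(S=1\mid D=d,X=x),\qquad \Delta(x)=s(1,x)-s(0,x).$$
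Let $\mathcal X^+,\mathcal X^-,\mathcal X^0$ be the sets on which $\Delta$ is positive, negative and zero. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors.

**Assumption 3.1 (Experiment).** *$D$ is independent of $(Y(0),Y(1),S(0),S(1))$ given $X$. The propensity $m(x)=P(D=1\mid X=x)$ is known and lies in $[\underline m,1-\underline m]$ with $\underline m>0$. Both potential outcomes lie in $[0,1]$.*

**Assumption 3.2 (Linear Conditional Monotonicity).** *For an unknown unit vector $\theta\in\mathbb R^{1+p}$, almost surely $S(1)\ge S(0)$ if $\theta'\tilde X\ge0$, and $S(1)\le S(0)$ otherwise.*

This implies conditional monotonicity and
$$\Delta(X)\,\theta'\tilde X\ge0\quad\text{almost surely.}\tag{3.1}$$
An example is $S(d)=1\{a(X)+d\,k(X)\theta'\tilde X+U\ge0\}$ with arbitrary $a$ and arbitrary $k\ge0$. The indifference set $\mathcal X^0$ can have any shape and any probability.

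**Assumption 3.3 (Covariates).** *For a known $\Lambda\ge1$, every polynomial $f$, every unit $v\in\mathbb R^p$ and every real $t$:*

1. *$\mathrm{Var}(f(X))\le\Lambda^2E\|\nabla f(X)\|^2$;*
2. *$\Lambda^{-1}e^{t^2/\Lambda}\le Ee^{tv'X}\le\Lambda e^{\Lambda t^2}$;*
3. *$v'X$ has a density bounded by $\Lambda$.*

This holds with $\Lambda$ free of $p$ for every centered density $e^{-V}$ with $cI\preceq\nabla^2V\preceq CI$. It also holds for centered vectors with independent, uniformly bounded coordinates plus independent $N(0,\sigma^2I)$ noise. It excludes bounded supports.

Let $\mathcal M$ be either the intensive margin $\{S(0)=S(1)=1\}$ or the extensive margin $\{S(0)\ne S(1)\}$. Put $\pi(x)=P(\mathcal M\mid X=x)$ and assume $\pi=P(\mathcal M)>0$. The target is $\beta=E[Y(1)-Y(0)\mid\mathcal M]$.

Its identified set $[\beta_L,\beta_U]$ is given by Propositions 4.1 and 4.2 of HKV with support limits $0$ and $1$. To describe it, regard the selected outcomes in arm $d$ at $x$ as a measure of mass $s(d,x)$. Then $\beta_L=E[\pi(X)\beta_L(X)]/\pi$, where $\beta_L(x)$ is the average effect under the following allocation.

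- At the intensive margin, $\pi(x)=\min_ds(d,x)$. The stratum receives the lowest treated outcomes and the highest control outcomes, each of mass $\pi(x)$.
- At the extensive margin, $\pi(x)=|\Delta(x)|$. Compliers receive the lowest treated outcomes and $Y(0)=1$. Defiers receive the highest control outcomes and $Y(1)=0$.

These allocations satisfy Assumptions 3.1 and 3.2, so $\beta_L$ is attained. Replacing $Y$ by $1-Y$ turns $\beta_L$ into $-\beta_U$.

## 4 Confidence Intervals from a Direction Rule

A direction rule is a map $g:\mathbb R^p\to\{-1,1\}$. Its regret
$$\mathrm{Reg}(g)=E\big[|\Delta(X)|\,1\{g(X)\Delta(X)<0\}\big]$$
is the share of units that move against the predicted direction.

Use $g$ to label a high and a low arm:
$$(S^h,Y^h,S^l,Y^l)=\begin{cases}(S(1),\,Y(1),\,S(0),\,Y(0))&\text{if }g(X)=1,\\(S(0),\,1-Y(0),\,S(1),\,1-Y(1))&\text{if }g(X)=-1.\end{cases}$$
In both cases $Y^h-Y^l=Y(1)-Y(0)$. Take trimming functions $q_+,q_-:\mathbb R^p\to[0,1]$ and let $q=q_{g(X)}(X)$. Table 4.1 defines the moments.

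**Table 4.1: Moments for the Lower Bound**

| Margin | $\psi^{[Y]}$ | $\psi^{[S]}$ |
|---|---|---|
| Intensive | $S^l(q-Y^l)-S^h(q-Y^h)_+$ | $S^l$ |
| Extensive | $(q-1)(S^h-S^l)-S^h(q-Y^h)_+$ | $S^h-S^l$ |

Each moment is a sum of one term from each arm. Weighting these terms by $D/m(X)$ and $(1-D)/(1-m(X))$ gives an unbiased sample average $\hat\Psi(b)$ for $\Psi(b)=E[\psi^{[Y]}-b\psi^{[S]}]$. With $c_n=\underline m^{-1}\sqrt{8\log(16/\alpha)/n}$, set
$$\hat\beta_L=\min\{b\in[-1,1]:\hat\Psi(b)\le4\varepsilon+c_n\},$$
and set $\hat\beta_L=1$ if there is no such $b$. Obtain $-\hat\beta_U$ in the same way from $1-Y$, with its own pair of trimming functions.

For either labeling, let $s^h(x)$ and $s^l(x)$ be the selection probabilities. The ideal trimming point $q^*_\pm(x)$ is a quantile of $Y^h$ given $S^h=1$ and $X=x$. Its level is $\min\{s^l/s^h,1\}$ at the intensive margin, and one minus this at the extensive margin. The ratio is read as $1$ if $s^h=0$, and levels $0$ and $1$ give the points $0$ and $1$. Let $\lambda_q^2$ be the sum of the mean squared errors of the four trimming functions.

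**Proposition 4.1.** *Suppose Assumptions 3.1 and 3.2 hold. Fix any trimming functions and a rule with $\mathrm{Reg}(g)\le\varepsilon$. On an event of probability at least $1-\alpha/2$, the interval $[\hat\beta_L,\hat\beta_U]$ contains $[\beta_L,\beta_U]$. If the selected outcomes have conditional densities bounded by $\bar f$, then on the same event*
$$\max\{\beta_L-\hat\beta_L,\ \hat\beta_U-\beta_U\}\le\frac{6\varepsilon+2c_n+\bar f\lambda_q^2}{\pi}.\tag{4.1}$$

**Remark 1 (Unlimited Computation).** Let $\Gamma=S\{D/m(X)-(1-D)/(1-m(X))\}$. Then $E[\Gamma\mid X]=\Delta(X)$ and
$$E[\Gamma g(X)]=E|\Delta(X)|-2\,\mathrm{Reg}(g).\tag{4.2}$$
Write $g_w(x)=\mathrm{sign}(w'\tilde x)$, with $\mathrm{sign}(0)=1$. Maximizing the sample version of (4.2) over all $g_w$ gives expected regret $O(\sqrt{p/n})$ (Kitagawa and Tetenov, 2018). Apart from the trimming error, the excess length is then of order $\sqrt{p/n}$ at every law.

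## 5 Estimation and Inference

### 5.1 The Algorithm

Let $L=\lceil\log(1/\varepsilon)\rceil$. The algorithm uses a partition $\mathcal I$ of $[-B,B)$ into short intervals, a degree $J$ of order $L$, a threshold $\gamma$, a step size $\eta$, a grid $\mathcal S$, and a number of rounds $R$ of order $L^2$. Appendix A.2 gives their values.

For a unit vector $w$ and $I\in\mathcal I$, define
$$F_{w,I}=B^{-1}\Delta(X)\,(w'\tilde X)\,1\{w'\tilde X\in I\}.$$
If $w$ classifies correctly, this variable is nonnegative. We examine it in two ways.

First, let $\Phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes J})$ and define
$$\Omega_{w,I}=E[F_{w,I}\,\Phi(X)\Phi(X)'],\qquad G_{w,I}(a)=B^{-1}E\big[\Delta(X)\tilde X\,1\{w'\tilde X\in I\}(a'\Phi(X))^2\big].$$
Then $w'G_{w,I}(a)=a'\Omega_{w,I}a$, while $\theta'G_{w,I}(a)\ge0$ by (3.1). A negative eigenvalue therefore yields a hyperplane that separates $w$ from $\theta$.

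Second, for a bounded variable $F$, define symmetric tensors $U_j(F)$ by the expansion at zero
$$\frac{E[Fe^{t'X}]}{E[e^{t'X}]}=\sum_{j\ge0}\langle U_j(F),t^{\otimes j}\rangle.\tag{5.1}$$
They are computed recursively from
$$\frac{E[FX^{\otimes j}]}{j!}=\sum_{i=0}^j\mathrm{Sym}\Big(U_i(F)\otimes\frac{E[X^{\otimes(j-i)}]}{(j-i)!}\Big).\tag{5.2}$$
Hats denote versions in which $\Delta(X)$ is replaced by $\Gamma$ and expectations by sample averages.

A *run* draws $w$ uniformly from the signed coordinate vectors $\pm e_0,\dots,\pm e_p$ and repeats the following steps $R$ times.

1. **Cut.** While some $\hat\Omega_{w,I}$ has a unit eigenvector $a$ with eigenvalue at most $-\gamma/2$, replace $w$ by $w+\eta\hat G_{w,I}(a)$ and normalize.
2. **Store** $w$.
3. **Guess.** With probability $1/2$, put $\xi=e_0$. Otherwise draw $I\in\mathcal I$ and $j\in\{1,\dots,J\}$ uniformly and compute $\hat U_j=\hat U_j(F_{w,I})$. Then draw independent $\zeta_1,\dots,\zeta_{j-1}\sim N(0,I_p)$, and put $V=\hat U_j(\zeta_1,\dots,\zeta_{j-1},\cdot)$ and $\xi=(0,V/\|V\|)$. In either case draw $\nu$ uniformly from $\mathcal S$, replace $w$ by $w+\nu\{\xi-(\xi'w)w\}$, and normalize.

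A run stops early if it must normalize a zero vector or if it makes more than $8\log(p+1)/(\eta\gamma)$ cuts. The algorithm performs many independent runs. It returns the stored rule $g_w$ with the largest sample average of $\Gamma g_w(X)$.

### 5.2 Main Result

We count real arithmetic operations and random draws, and charge eigendecompositions their usual polynomial cost.

**Theorem 5.1 (Learning the Directions).** *Let $\Gamma$ be any variable with $|\Gamma|\le1/\underline m$ whose regression $\Delta(X)=E[\Gamma\mid X]$ lies in $[-1,1]$ and satisfies (3.1) for some unit $\theta$. Suppose Assumption 3.3 holds. There is a constant $C$, depending only on $(\Lambda,\underline m,\alpha)$, with the following property. For every $\varepsilon\in(0,1/4)$, the algorithm can be run with at most*
$$(pL)^{CL}\ \text{observations}\qquad\text{and}\qquad p^{CL}e^{CL^4}\ \text{operations}$$
*so that it returns a rule with regret at most $\varepsilon$ with probability at least $1-\alpha/2$.*

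The idea is as follows. Suppose that $w$ has large regret and no cut is available. On some band, $F_{w,I}$ is nonpositive far out in the direction $v$ that $w$ has missed. The absence of a cut prevents it from being very negative there. Along $v$, the numerator of (5.1) therefore grows at most exponentially over the relevant range, while the denominator grows like $e^{ct^2}$. A polynomial of low degree cannot fall as fast as this ratio does, so a coefficient of high order must be large. Step 3 extracts information about $v$ from that coefficient.

**Corollary 5.1 (Inference).** *Suppose Assumptions 3.1 to 3.3 hold. Compute the rule of Theorem 5.1 and arbitrary trimming functions on one sample, and compute the interval of Section 4 on an independent sample of size $n$. For either margin, the interval contains the identified set on an event of probability at least $1-\alpha$. If the conditional outcome densities are bounded by $\bar f$, then (4.1) holds on the same event.*

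This follows from Proposition 4.1 by conditioning on the first sample. No selection probability is estimated for the purpose of coverage, and $P(\mathcal X^0)$ is unrestricted.

**Remark 2 (Other Models).** Theorem 5.1 does not use the selection model. For a binary response $Y=1\{\theta'\tilde X+U\ge0\}$ with $\mathrm{Med}(U\mid X)=0$, take $\Gamma=2Y-1$. The regret is then the excess classification risk. If $\Gamma$ is an inverse probability weighted outcome, the theorem bounds welfare regret whenever the first-best treatment rule is linear.

## 6 Separation and the Cost of Tightness

We use the statistical query model of Kearns (1998). An *$(n,N)$-procedure* adaptively chooses at most $N$ functions $\phi(W)$ with $|\phi|\le1$. For each, it receives an arbitrary number within $n^{-1/2}$ of $E\phi(W)$. It then reports an interval. It may randomize, and its other computations are free. Thus $n$ plays the role of the sample size and $N$ counts the moments evaluated. The model describes methods that use the data only through averages, such as gradient descent and greedy tree splitting, when their guarantees rest only on the accuracy of those averages.

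**Assumption 6.1 (Base Law).** *$P$ is a law of $W$ compatible with Assumptions 3.1 and 3.2, with covariates $X^\circ\sim N(0,I_r)$. For some $c_0>0$, its selection probabilities lie in $[c_0,1-c_0]$, and the conditional densities of the selected outcomes lie in $[c_0,1/c_0]$ on $[0,1]$.*

Let $P^p$ be obtained from $P$ by adding $p-r$ independent standard normal covariates. Fix $\alpha\in(0,1/3]$ and consider the intensive margin.

A procedure is *honest* if it covers $\beta$ with probability at least $1-\alpha$ under every structure that satisfies Assumptions 3.1 and 3.2 with $X\sim N(0,I_p)$ and the propensity of $P$. It is *$\varepsilon$-tight* if, under $P^p$, its interval lies in $[\beta_L-\varepsilon,\beta_U+\varepsilon]$ with probability at least $1-\alpha$. Both properties must hold for all admissible answers. The procedure may be designed with full knowledge of $P$.

We call $P$ *separated* if $P(\mathcal X^0)<1$ and some affine function $\ell$ satisfies, almost surely,
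$$\ell\ge1\ \text{on }\mathcal X^+\qquad\text{and}\qquad\ell\le-1\ \text{on }\mathcal X^-.$$
When both entry and exit occur, this says that a band of indifferent units lies between them. When exactly one occurs, it holds with a constant $\ell$.

**Theorem 6.1 (Dichotomy).** *Suppose Assumption 6.1 holds. There are positive constants $c,C,\varepsilon_0$, depending only on $P$ and $\alpha$, such that the following holds for each $\varepsilon\le\varepsilon_0$ and all large $p$.*

1. *If $P$ is separated, every honest and $\varepsilon$-tight $(n,N)$-procedure has*
$$n\ge p^{c\log(1/\varepsilon)}\qquad\text{or}\qquad nN\ge e^{c\sqrt p}.$$
2. *For every $P$, there is an honest and $\varepsilon$-tight procedure with $n,N\le p^{C\log(1/\varepsilon)}$.*
3. *If $P$ is not separated, there is an honest and $\varepsilon$-tight procedure with $n,N\le C'p^4$, where $C'$ depends only on $P$ and $\varepsilon$.*

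Part 2 uses knowledge of $P$ only through its trimming points and its share $\pi$. Part 3 also uses its relevant covariates and two weight functions built from it.

Suppose that $n$ and $N$ equal $p^a$ for a large fixed $a$. At a separated law, the smallest attainable excess length is $e^{-\Theta(a)}=n^{-\Theta(1/\log p)}$. It does not vanish as $p$ grows, although the benchmark $\sqrt{p/n}$ of Remark 1 does.

Separation differs from the irregularity condition $P(\mathcal X^0)>0$ in Theorem 5.1 of HKV. Table 6.1 shows that all four combinations occur. When both entry and exit are present, an indifferent population is necessary for the higher cost, and its location decides whether that cost arises.

**Table 6.1: Examples of $\Delta(x)$, up to a Small Positive Factor**

| | Not separated | Separated |
|---|---|---|
| $P(\mathcal X^0)=0$ | $\mathrm{sign}(x_1)$ | $1$ |
| $P(\mathcal X^0)>0$ | $\mathrm{sign}(x_1)\,1\{\lvert x_1\rvert<1\}$ | $\mathrm{sign}(x_1)\,1\{\lvert x_1\rvert>1\}$ |

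## 7 Concluding Remarks

With linear selection directions, the data can reveal every sizable group of entrants and exits, and the obstacle to tight inference is finding these groups. Under Assumption 3.3 this can be done in quasi-polynomial time. In the Gaussian setting of Section 6, no statistical query procedure achieves a smaller order of the exponent of $p$ at any separated law. We do not know whether the factor $e^{CL^4}$ can be made polynomial in $1/\varepsilon$, or whether Theorem 5.1 extends to discrete covariates.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.1

The weighted versions of $\psi^{[Y]}$ and $\psi^{[S]}$ are bounded by $1/\underline m$. By Hoeffding's inequality, $\sup_{|b|\le1}|\hat\Psi(b)-\Psi(b)|\le c_n$ holds for both endpoints with probability at least $1-\alpha/2$. We work on this event and treat the lower endpoint.

*Coverage.* For a unit with $S^h\ge S^l$, Table 4.1 gives $\psi^{[S]}=1_{\mathcal M}$ and $\psi^{[Y]}\le(Y^h-Y^l)1_{\mathcal M}$. The remaining units have probability $\mathrm{Reg}(g)$. For them, both $\psi^{[Y]}-\beta\psi^{[S]}$ and $(Y^h-Y^l-\beta)1_{\mathcal M}$ lie in $[-2,2]$. Hence $\Psi(\beta)\le4\varepsilon$. The function $\Psi$ depends only on the observed law, so we may apply this to the structure that attains $\beta_L$. It follows that $\hat\beta_L\le\beta_L$.

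*Length.* First take the ideal trimming points. Where $g\Delta\ge0$, direct substitution gives
$$E[\psi^{[Y]}-b\psi^{[S]}\mid X]=\pi(X)(\beta_L(X)-b).$$
Where $g\Delta<0$, the left side is at least the right side minus $|\Delta(X)|$, for the following reasons.

- At the intensive margin $q^*=1$, so $E[\psi^{[Y]}\mid X]=|\Delta|+E[S^hY^h-S^lY^l\mid X]\ge\pi(X)\beta_L(X)$. Also $E[\psi^{[S]}\mid X]=\pi(X)+|\Delta|$.
- At the extensive margin $q^*=0$, so the left side is $(1+b)|\Delta|\ge0$. The right side is at most $|\Delta|$ because $\beta_L(X)\le0$.

The derivative of $E[\psi^{[Y]}\mid X]$ in $q$ is $\bar f$-Lipschitz. At $q^*$ its absolute value is $(s^l-s^h)_+=|\Delta|1\{g\Delta<0\}$. For general trimming functions we therefore have
$$\Psi(b)\ge\pi(\beta_L-b)-2\varepsilon-\bar f\lambda_q^2.$$
Since $\Psi(\hat\beta_L)\le4\varepsilon+2c_n$, (4.1) follows. ∎

### A.2 Proof of Theorem 5.1

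Constants $c,C$ depend only on $(\Lambda,\underline m,\alpha)$ and may change from line to line. Vectors in $\mathbb R^{1+p}$ are split as $w=(w_0,w_1)$, with $w_0$ the intercept.

#### A.2.1 Notation and Auxiliary Results

For every unit $w$ and every $t>0$,
$$P(|w'\tilde X|\ge t)\le Ce^{-ct^2},\qquad P(|w'\tilde X|\le t)\le C\sqrt t.\tag{A.1}$$
The first bound follows from Assumption 3.3(2). For the second, we may take $t\le1/4$. If $\|w_1\|\ge\sqrt t$, use Assumption 3.3(3). Otherwise $|w_0|>3/4$, the event implies $|w_1'X|\ge1/2$, and Markov's inequality applies.

If $g_w(X)\ne g_\theta(X)$, then $|w'\tilde X|\le|(w-\theta)'\tilde X|$. This has probability at most $C\sqrt t+C\|w-\theta\|/t$ for every $t$. Hence
$$\mathrm{Reg}(g_w)\le C\|w-\theta\|^{1/3}.\tag{A.2}$$

Choose $B=C\sqrt L\ge1$ and $t_0=c\varepsilon^2\le1$ so that the two bounds in (A.1), at $B$ and $t_0$ respectively, are at most $\varepsilon/8$. Let $\mathcal I$ split $[-B,B)$ into an even number of half-open intervals of common length $h\le\varepsilon t_0^2/(4B)$, with $|\mathcal I|\le e^{CL}$.

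**Lemma A.1.** *Let $\theta=w\cos\omega+u\sin\omega$, where $w,u$ are orthonormal, $0<\omega<\pi/2$ and $u_1\ne0$. Suppose $\mathrm{Reg}(g_w)>\varepsilon$. Then there are $I\in\mathcal I$ and $v=\pm u_1/\|u_1\|$ such that $F=F_{w,I}$ satisfies*
$$|F|\le1,\qquad F\le0\ \text{a.s. on }\{v'X>B\},\qquad\max\{|EF|,\,|E[Fv'X]|\}\ge e^{-CL}.$$

*Proof.* Put $z=u_1'X/\|u_1\|$ and
$$\mathcal E=\{\Delta(X)w'\tilde X<0,\ \ t_0<|w'\tilde X|<B,\ \ |\theta'\tilde X|>t_0,\ \ |z|<B\}.$$
Then $E[|\Delta|1_{\mathcal E}]\ge\varepsilon/2$. Write $1_I$ for $1\{w'\tilde X\in I\}$ and $P_I$ for its mean. By summing over the intervals, we see that some $I$ has
$$E[|\Delta|1_{\mathcal E}1_I]\ge\tfrac\varepsilon4\big(P_I+|\mathcal I|^{-1}\big).$$
On this band, $g_w$ equals a constant $\varsigma$. Also $\theta'\tilde X=a+\sigma z+e$, with constants $|a|\le B+1$ and $0<\sigma\le1$ and a remainder $0\le e<h$.

A point with $F>0$ has $\varsigma\theta'\tilde X\ge0$. The band also contains a point of $\mathcal E$ that obeys (3.1). There $\varsigma\theta'\tilde X<-t_0$, and its coordinate $z^*$ satisfies $|z^*|<B$. Subtracting gives $\varsigma\sigma(z-z^*)>t_0-h>0$. Thus $F>0$ implies $\varsigma z>-B$, and we take $v=-\varsigma u_1/\|u_1\|$.

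Finally, (3.1) gives
$$\varsigma B\,E[F\theta'\tilde X]=E\big[|\Delta|\,|w'\tilde X|\,|\theta'\tilde X|\,1_I\big]\ge\tfrac{\varepsilon t_0^2}4\big(P_I+|\mathcal I|^{-1}\big).$$
Since $B|E[Fe]|\le BhP_I\le\varepsilon t_0^2P_I/4$, we obtain $|aEF+\sigma E[Fz]|\ge\varepsilon t_0^2/(4B|\mathcal I|)$. This proves the last claim. ∎

**Lemma A.2.** *If $|F|\le1$, then $\|U_j(F)\|\le\Lambda^j$.*

*Proof.* Define symmetric tensor polynomials by $e^{t'x}/Ee^{t'X}=\sum_j\langle A_j(x),t^{\otimes j}\rangle$. Then $A_0=1$, $EA_j(X)=0$ for $j\ge1$, and $U_j(F)=E[FA_j(X)]$. Differentiating the series in $x_i$ shows that, for symmetric $T$,
$$\partial_i\langle A_j,T\rangle=\langle A_{j-1},T(e_i,\cdot)\rangle.$$
Assumption 3.3(1) and induction on $j$ give $E\langle A_j(X),T\rangle^2\le\Lambda^{2j}\|T\|^2$. Now apply Cauchy–Schwarz with $T=U_j(F)$. ∎

**Lemma A.3.** *There are integers $K_0,C_1,C_2$, depending only on $\Lambda$, with the following property. For an integer $K\ge K_0$, put*
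$$H=C_1\sqrt K,\qquad J=C_2K,\qquad\gamma=e^{-H},\qquad\rho_0=1/(200H).$$
*Let $v$ be a unit vector. Suppose that $|F|\le1$, that $F\le0$ on $\{v'X>\sqrt K\}$, and that $\max\{|EF|,|E[Fv'X]|\}\ge e^{-K}$. If all eigenvalues of $E[F\Phi\Phi']$ are at least $-\gamma$, then*
$$|\langle U_j(F),v^{\otimes j}\rangle|\ge\rho_0^j\quad\text{for some }K<j\le J.$$

*Proof.* Choose $C_1$, and then $C_2\ge2$, so that for all $K\ge1$,
$$(e^{H\sqrt K}+3)\,\Lambda e^{-H^2/(4\Lambda)}\le100^{-K},\qquad2^J\ge4\Lambda e^{4\Lambda H^2}23^K.\tag{A.3}$$
Let $z=v'X$, $M(t)=Ee^{tz}$ and $M_F(t)=E[Fe^{tz}]$. Both functions are entire and bounded by $\Lambda e^{4\Lambda H^2}$ on the complex disc $|t|\le2H$.

*Step 1: the numerator is small.* Let $t\in[H/2,H]$. The sign condition gives $M_F(t)\le e^{H\sqrt K}$.

For a lower bound, let $Q=\sum_{j\le J}(tz/2)^j/j!$. Then $Q=a'\Phi(X)$ with $\|a\|^2\le e^H$, so $E[FQ^2]\ge-1$. Moreover $|Q-e^{tz/2}|\le2^{-J}e^{|tz|}$ and $|Q+e^{tz/2}|\le2e^{|tz|}$. By (A.3),
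$$E|Q^2-e^{tz}|\le2^{1-J}Ee^{2H|z|}\le1.$$
Hence $M_F(t)\ge-2$, and $|M_F|\le e^{H\sqrt K}+2$ on $[H/2,H]$.

*Step 2: the ratio is nearly a polynomial.* The Taylor coefficients of $M_F/M$ at zero are $\tau_j=\langle U_j(F),v^{\otimes j}\rangle$. Write $\chi_k(t)=\sum_{j\le k}\tau_jt^j$ and $\bar\chi=\max_{[H/2,H]}|\chi_K|$. Suppose that the conclusion fails. Then $|\chi_J-\chi_K|\le100^{-K}$ on $|t|\le2H$.

By Bernstein's growth inequality, a polynomial of degree $K$ that is bounded by one on $[-1,1]$ is bounded by $(2|y|+1)^K$ at any complex $y$. Rescaling $[H/2,H]$ to $[-1,1]$ gives
$$|\chi_K(t)|\le23^K\bar\chi\qquad(|t|\le2H).\tag{A.4}$$
The entire function $M_F-\chi_JM$ vanishes to order $J+1$ at zero. By the Schwarz lemma and (A.3), for $|t|\le H$,
$$|M_F(t)-\chi_J(t)M(t)|\le2^{-J}\Lambda e^{4\Lambda H^2}(2+23^K\bar\chi)\le1+\bar\chi.$$

*Step 3: contradiction.* On $[H/2,H]$ we have $M\ge\Lambda^{-1}e^{H^2/(4\Lambda)}$. Dividing by $M$ and using Step 1 gives
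$$\bar\chi\le100^{-K}+(e^{H\sqrt K}+3+\bar\chi)\,\Lambda e^{-H^2/(4\Lambda)}\le2\cdot100^{-K}+\bar\chi/2.$$
So $\bar\chi\le4\cdot100^{-K}$. By (A.4) and Cauchy's estimate, $|\tau_0|$ and $|\tau_1|$ are at most $4(0.23)^K$. Now $EF=\tau_0$ and $E[Fz]=\tau_1+\tau_0Ez$, with $|Ez|\le C$. Because $0.23<1/e$, both are smaller than $e^{-K}$ in absolute value for $K\ge K_0$. This contradicts the hypothesis. ∎

**Lemma A.4.** *Let $U\ne0$ be a symmetric tensor of order $j$ with $|\langle U,v^{\otimes j}\rangle|\ge\rho^j\|U\|$ for a unit vector $v$ and some $\rho>0$. Let $V=U(\zeta_1,\dots,\zeta_{j-1},\cdot)$ with independent standard Gaussian vectors $\zeta_i$. Then*
$$P\big(|v'V|>\tfrac\rho2\|V\|\big)\ge81^{-j}e^{-2j/\rho^2}.$$

*Proof.* Put $\lambda^2=2/\rho^2$ and $\Sigma=I+\lambda^2vv'$. Define
$$b_i=\big\langle U,(\Sigma^{\otimes i}\otimes I^{\otimes(j-i)})U\big\rangle,\qquad0\le i\le j.$$
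Then $b_j\ge\lambda^{2j}\langle U,v^{\otimes j}\rangle^2\ge2^jb_0$. Hence $b_{i+1}\ge2b_i$ for some $i\le j-1$.

Let $P_i$ be the law under which $\zeta_1,\dots,\zeta_i$ are shifted by $\lambda v$. Their second moment matrix is then $\Sigma$. By the symmetry of $U$,
$$E_i\|V\|^2=b_i,\qquad E_i(v'V)^2=(b_{i+1}-b_i)/\lambda^2\ge b_i/\lambda^2.$$
The event in the lemma is $\mathcal G=\{(v'V)^2>\|V\|^2/(2\lambda^2)\}$. It follows that $E_i[(v'V)^21_{\mathcal G}]\ge\frac12E_i(v'V)^2$.

The variable $v'V$ is a polynomial of degree at most $j-1$ in Gaussian variables. Hypercontractivity gives $E_i(v'V)^4\le9^{j-1}\{E_i(v'V)^2\}^2$, so $P_i(\mathcal G)\ge9^{-j}$ by Cauchy–Schwarz. The likelihood ratio $dP_i/dP_0$ has second moment $e^{i\lambda^2}$ under $P_0$. A second use of Cauchy–Schwarz gives $P_0(\mathcal G)\ge P_i(\mathcal G)^2e^{-i\lambda^2}$. ∎

#### A.2.2 Analysis of the Algorithm

Take an integer $K\ge\max\{K_0,B^2\}$ of order $L$ such that the last bound of Lemma A.1 is at least $e^{-K}$. Take $J,\gamma,\rho_0$ from Lemma A.3. Put $\rho=\rho_0/(4\Lambda)$ and $\kappa=\rho/4$. Both are of order $L^{-1/2}$.

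**Step 1: Accuracy of the moments.** Let $\mu$ range over monomials of degree at most $2J+1$. The algorithm uses only the moments $E\mu(X)$ and $E[\Gamma\mu(X)1\{w'\tilde X\in I\}]$, with $I$ an interval or half-line. Suppose that every moment it uses is estimated within $\delta\le1$.

The errors in $\hat\Omega_{w,I}$, and in $\hat G_{w,I}(a)$ for unit $a$, are then at most $\delta p^{CL}$. Let $d_j$ be the error in $\hat U_j$. By (A.1), $\|EX^{\otimes i}\|/i!\le(Cp)^i$. So (5.2) and Lemma A.2 give
$$d_j\le\delta(Cp)^{j+1}+\sum_{i<j}d_i(Cp)^{j-i},$$
and hence $d_j\le2^j\delta(Cp)^{j+1}$.

A choice $\delta=(pL)^{-CL}\le\varepsilon/2$ therefore ensures
$$\|\hat\Omega-\Omega\|\le\frac\gamma2,\qquad\|\hat G-G\|\le\frac\gamma{16\sqrt{p+1}},\qquad\|\hat U_j-U_j\|\le\frac{\rho_0^J}2.\tag{A.5}$$
It also gives $\|\hat G\|\le\bar G$ for a number $\bar G=(pL)^{CL}$, because $\|G\|\le E[\|\tilde X\|\|\Phi(X)\|^2]$. Set $\eta=\gamma/(2\bar G^2)$.

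The sets $\{w'\tilde x\in I\}$ form a VC class of dimension $O(p)$. For each $\mu$, the expected supremum of the sampling error over this class is at most $C\{p\,E\mu(X)^2/n\}^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). There are at most $p^{CL}$ monomials, each with $E\mu(X)^2\le L^{CL}$. By Markov's inequality, $(pL)^{CL}$ observations give accuracy $\delta$ for all $w$ and $I$ at once, with probability at least $1-\alpha/4$. Condition on such a sample.

**Step 2: Cuts make progress.** Suppose $\theta'w\ge(p+1)^{-1/2}$. At a cut, $w'\hat G\le-\gamma/2$. So (A.5) and $\theta'G\ge0$ give
$$\|w+\eta\hat G\|^2\le1-\eta\gamma/2,\qquad\theta'(w+\eta\hat G)\ge(1-\eta\gamma/16)\,\theta'w.$$
After normalization, $\theta'w$ has grown by a factor of at least $1+\eta\gamma/8$. Thus a run that starts with $\theta'w\ge(p+1)^{-1/2}$, and whose guesses never reduce $\theta'w$, does not exceed the limit on cuts.

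**Step 3: Guesses make progress.** Consider a stored $w$ with $\cos\omega=\theta'w\ge(p+1)^{-1/2}$ and $\mathrm{Reg}(g_w)>\varepsilon$. By (A.2),
$$c\varepsilon^3\le\sin\omega\le\tan\omega\le\sqrt{p+1}.\tag{A.6}$$
Write $\theta=w\cos\omega+u\sin\omega$ with $u$ a unit vector orthogonal to $w$.

If $\|u_1\|\le1/2$, then $\xi=e_0$ satisfies $|\xi'u|\ge\kappa$. Suppose instead that $\|u_1\|>1/2$. No cut is available, so every $\Omega_{w,I}$ has eigenvalues at least $-\gamma$. Lemmas A.1 to A.3 and (A.5) provide $I$, $j$ and $v=\pm u_1/\|u_1\|$ with
$$|\langle\hat U_j,v^{\otimes j}\rangle|\ge\rho_0^j/2,\qquad\|\hat U_j\|\le2\Lambda^j.$$
Lemma A.4 applies with our $\rho$, and on its event $|\xi'u|\ge\|u_1\|\rho/2\ge\kappa$. In both cases $|\xi'u|\ge\kappa$ has probability at least $e^{-CL^2}$, including the draws of $I$ and $j$.

Let $\mathcal S$ consist of the signed powers of two whose absolute values lie between $\kappa c\varepsilon^3/2$ and $\sqrt{p+1}$, with $c$ from (A.6). Then $|\mathcal S|\le C(L+\log p)$. Some $\nu\in\mathcal S$ has the sign of $\xi'u$ and satisfies $\frac\kappa2\tan\omega\le|\nu|\le\kappa\tan\omega$.

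For this $\nu$, let $w^*=w+\nu\{\xi-(\xi'w)w\}$. Then $\theta'w^*>0$ and
$$\Big\|\frac\theta{\cos\omega}-w^*\Big\|^2\le\tan^2\omega-2|\nu|\kappa\tan\omega+\nu^2\le\big(1-\tfrac34\kappa^2\big)\tan^2\omega.$$
The sine of the new angle $\omega^*$ is the distance from $\theta$ to the line through $w^*$. Hence
$$\sin^2\omega^*\le\big(1-\tfrac34\kappa^2\big)\sin^2\omega.\tag{A.7}$$
Given the past, (A.7) holds with an acute $\omega^*$ with probability at least $e^{-CL^2}/(L+\log p)$.

**Step 4: Conclusion.** A run starts with $\theta'w\ge(p+1)^{-1/2}$ with probability at least $1/(2p+2)$. Choose $R$ of order $L^2$ so large that $R-1$ applications of (A.7) contradict (A.6). The run then stores a rule with regret at most $\varepsilon$ with probability at least
$$\frac1{2p+2}\Big(\frac{e^{-CL^2}}{L+\log p}\Big)^R\ge p^{-C}e^{-CL^4}.$$
Here we used $L^2\log(1+\log p)\le L^4+C\log p$.

Among $p^Ce^{CL^4}$ independent runs, one succeeds with probability at least $1-\alpha/4$. By (4.2), the returned rule then has regret at most $\varepsilon+2\delta\le2\varepsilon$. Each run takes at most $(pL)^{CL}$ operations. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

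### A.3 Proof of Theorem 6.1

Constants now depend only on $P$ and $\alpha$ unless stated otherwise. Below, $x$ denotes a value of $X^\circ$.

#### A.3.1 An Auxiliary Result

**Lemma A.5.** *For each $c_1\in(0,1)$ there is a $C_3\ge2$ with the following property. Let $k\ge1$ be an integer, $b=\sqrt{C_3k}$ and $z\sim N(0,1)$. Any function bounded by one that vanishes on $[-b,b]$ can be redefined on $[-b/2,b/2]$, with values in $[-c_1,c_1]$, so that it becomes orthogonal to all polynomials in $z$ of degree less than $k$.*

*Proof.* Call the function $h$. Let $\varphi$ be the normal density and $\mathrm{Le}_j$ the Legendre polynomials. For $|y|\le b/2$, assign the value
$$-\frac1{\varphi(y)}\sum_{j<k}\frac{2j+1}b\,E[h(z)\mathrm{Le}_j(2z/b)]\ \mathrm{Le}_j(2y/b).$$
Orthogonality of the $\mathrm{Le}_j$ gives the moment conditions.

For $|z|>b$ and $j<k$ we have $|\mathrm{Le}_j(2z/b)|\le(4|z|/b)^j\le4^ke^{z^2/4}$. Also $E[e^{z^2/4};|z|>b]\le\sqrt2e^{-b^2/4}$, and $|\mathrm{Le}_j|\le1$ on $[-1,1]$. The new values are thus at most $4k^24^ke^{-b^2/8}$ in absolute value. This is below $c_1$ for all $k$ when $C_3$ is large. ∎

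#### A.3.2 Part 1

Replacing $Y$ by $1-Y$ if necessary, assume $\beta_L\le0$. Exchanging the arms and reflecting $Y$ together preserves $\beta$ and reverses $\Delta$, so we may also assume $P(\mathcal X^+)>0$. Choose $\bar\ell\ge1$ such that
$$\mathcal A=\{x:\Delta(x)\ge1/\bar\ell,\ \ell(x)\le\bar\ell\}$$
has positive probability.

**Step 1: The alternatives.** Let $f_d(y\mid x)$ be the density of the selected outcomes in arm $d$, scaled to have mass $s(d,x)$. Let $e_d$ be the part of it that the lower bound discards:

- On $\mathcal X^+$, $e_0=0$ and $e_1=f_11\{y>t(x)\}$, where $\int_0^{t(x)}f_1=s(0,x)$.
- On $\mathcal X^-$, $e_1=0$ and $e_0$ is the lowest part of $f_0$ of mass $|\Delta(x)|$.
- On $\mathcal X^0$, both vanish.

Apply Lemma A.5 with $c_1=c_0/4$ to $-1\{|z|>b\}$ and to $1\{z>\bar\ell b\}$. Call the results $h_0$ and $h_1$.

For a unit vector $v$ in the added coordinates, let $z=v'X$. For $0<\eta\le c_1/\bar\ell$, define $P_v$ by keeping the law of $(X,D)$ and setting
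$$f_1^v=f_1+h_0(z)e_1,\qquad f_0^v=f_0+h_0(z)e_0+\eta h_1(z)1_{\mathcal A}(x)\frac{f_0}{s(0,x)}.$$
These functions are nonnegative and have mass in $(0,1)$. The selection effect is
$$\Delta^v=(1+h_0(z))\Delta(x)-\eta h_1(z)1_{\mathcal A}(x).$$
For $|z|\le b$ it has the sign of $\Delta(x)$. For $|z|>b$ it equals $-\eta1_{\mathcal A}(x)1\{z>\bar\ell b\}$. In both cases $\Delta^v\cdot(\ell(x)-z/b)\ge0$. Hence $P_v$ is compatible with Assumptions 3.1 and 3.2, and its sharp lower bound $\beta_L^v$ is attained in the model.

**Step 2: The bound moves.** For a given law, let $\Xi=\pi(X)(\beta_L(X)-\beta_L)$, where the constant $\beta_L$ is held at its value under $P$. Under $P^p$ we have $E\Xi=0$.

The terms with $h_0$ rescale only discarded outcomes. So $\Xi$ is unchanged under $P_v$ unless $x\in\mathcal A$ and $h_1(z)\ne0$. Let $\mu_0(x)$ be the mean of the selected control outcomes. There are two cases.

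- If $|z|\le b/2$, the retained mass in each arm changes by $\eta h_1(z)$. The retained control outcomes keep their mean. The treated outcomes that are added or removed lie within $O(\eta)$ of $t(x)$, since $f_1^v\ge c_0^2/2$. Thus $\Xi$ changes by $\eta h_1(z)\{t(x)-\mu_0(x)-\beta_L\}+O(\eta^2)$.
- If $z>\bar\ell b$, the retained treated outcomes are unchanged. The control arm has mass $s(0,x)+\eta$, and its lowest part of mass $\eta$ is discarded. That part lies in $[0,\eta/c_0^2]$. Thus $\Xi$ changes by $-\eta\mu_0(x)+O(\eta^2)$.

Let $Q=P(z>\bar\ell b)$. Since $Eh_1(z)=0$, we have $E[h_1(z);|z|\le b/2]=-Q$. The terms in $\mu_0$ cancel, which leaves
$$E_v\Xi=-\eta Q\,E\big[1_{\mathcal A}(X^\circ)\{t(X^\circ)-\beta_L\}\big]+O(\eta^2).$$
Here $t(x)\ge c_0^2$ and $\beta_L\le0$. Taking $\eta$ to be a small constant multiple of $Q$ gives $E_v\Xi\le-cQ^2$. The always-taker share is at most one, so
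$$\beta_L^v\le\beta_L-cQ^2\le\beta_L-e^{-Ck}.$$
For $\varepsilon\le\varepsilon_0$, we can therefore choose $k\ge c\log(1/\varepsilon)$ such that $\beta_L^v<\beta_L-\varepsilon$ for every $v$.

**Step 3: Few alternatives are detected.** We use the counting argument of Feldman et al. (2017). The centered likelihood ratio has the form
$$Z_v=\frac{dP_v}{dP^p}-1=h_0(v'X)a_0+h_1(v'X)a_1,$$
where $a_0,a_1$ are functions of $(YS,S,D,X^\circ)$ bounded by $1/c_0$. The Hermite expansions of $h_0$ and $h_1$ start at degree $k$ or later, and $|h_i|\le1$. Hence, under $P^p$,
$$|E[Z_vZ_{\tilde v}]|\le C_4|v'\tilde v|^k,\qquad C_4=4/c_0^2.$$
By concentration on the sphere, for large $p$ there is a set $\mathcal V$ of at least $e^{\sqrt p/10}$ such unit vectors with pairwise inner products at most $p^{-1/4}$ in absolute value.

Suppose $n\le p^{k/4}/(2C_4)$. Fix a query $\phi$, and let $J_\phi$ be the number of $v\in\mathcal V$ with $|E[\phi Z_v]|>n^{-1/2}$. Summing these $Z_v$ with the appropriate signs and using Cauchy–Schwarz gives
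$$J_\phi^2/n\le C_4J_\phi+C_4J_\phi^2p^{-k/4}.$$
Thus $J_\phi\le2C_4n$.

Run the procedure with the exact answers under $P^p$. For each realization of its randomization, all these answers are also admissible under $P_v$, except for at most $2C_4nN$ vectors $v$. So there is a fixed $v$ for which they are all admissible with probability at least $1-2C_4nN/|\mathcal V|$.

Under this $P_v$, give the $P^p$ answer whenever it is admissible and the exact answer otherwise. By tightness, the procedure covers $\beta_L^v$ with probability at most $\alpha+2C_4nN/|\mathcal V|$. Honesty and $\alpha\le1/3$ force $nN\ge|\mathcal V|/(6C_4)$. Reducing $c$ gives Part 1. ∎

#### A.3.3 Part 2

The proofs of Proposition 4.1 and Theorem 5.1 use the sample only through the accuracy of the moments that are evaluated. An unbounded $\phi$ can be clipped at $\pm n^{1/4}$ and rescaled. One query then gives $E\phi$ within $(1+E\phi^2)n^{-1/4}$.

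Run the algorithm of Section 5 with such queries and with target regret $\pi\varepsilon/12$. Then form the interval of Section 4 with the ideal trimming points of $P$, using accuracy $\pi\varepsilon/4$ in place of $c_n$. The interval is honest, and (4.1) makes it $\varepsilon$-tight. For $\varepsilon\le\varepsilon_0$ we have $L\le2\log(1/\varepsilon)$, so $n,N\le p^{C\log(1/\varepsilon)}$ for large $p$. ∎

#### A.3.4 Part 3

Fix a small $\delta>0$. We construct a check that always passes under $P^p$. Whenever it passes under a law in the model, it will deliver a rule with regret at most $C\delta^{1/3}$.

**Step 1: The weights.** If $\Delta=0$ almost surely under $P$, put $k^+=k^-=1$.

Otherwise both $\mathcal X^+$ and $\mathcal X^-$ have positive probability, since $P$ is not separated. Let $\mathcal C^\pm$ be the set of vectors $E[|\Delta|kX^\circ]$, where $k(X^\circ)\ge0$ is bounded, vanishes off $\mathcal X^\pm$, and satisfies $E[|\Delta|k]=1$. Both sets are convex.

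If their distance were positive, some affine $\ell$ would be at least $1$ on $\mathcal C^+$ and at most $-1$ on $\mathcal C^-$. Then $\mathcal X^+\cap\{\ell<1\}$ would be null, as one sees by taking $k$ proportional to its indicator. The same would hold for $\mathcal X^-\cap\{\ell>-1\}$, so $P$ would be separated. Hence there are weights $k^\pm$ whose points $x^\pm\in\mathcal C^\pm$ satisfy $\|x^+-x^-\|\le\delta$.

**Step 2: The check.** Query the $O(p^3)$ entries of $T^\pm=E[\Gamma k^\pm(X^\circ)\tilde X^{\otimes3}]$, clipped at $\pm\sqrt p$. The covariates are Gaussian under every law considered, so the sixth moments are bounded and the clipping bias is $O(p^{-5/2})$. With $n=C'p^4$, each entry is obtained within $\delta p^{-3/2}$ for large $p$.

Pass if every answer is within $\delta p^{-3/2}$ of the value under $P^p$. Otherwise report $[-1,1]$. The check always passes under $P^p$. When it passes, the true tensors are within $4\delta$ in norm of those under $P^p$.

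**Step 3: The rule.** Let $\theta$ be the index of a law under which the check passes.

Suppose first that $\Delta=0$ under $P$. Under the true law, $E[|\Delta||\theta'\tilde X|]=\theta'E[\Gamma\tilde X]\le4\delta$. By (A.1), $E|\Delta|\le C\sqrt t+4\delta/t$ for all $t$. So every rule has regret at most $C\delta^{1/3}$.

In the other case, let $v$ be any unit vector in the added coordinates, and consider
$$G_v=\tfrac12E\big[\Gamma\{k^+(X^\circ)(1-v'X)^2+k^-(X^\circ)(1+v'X)^2\}\tilde X\big].$$
By (3.1), $\theta'G_v\ge0$. Under $P^p$ we have $G_v=(0,\ x^+-x^-,\ -2v)$, and the true value is within $8\delta$ of this. Since $v$ is arbitrary, the component of $\theta$ in the added coordinates has norm at most $5\delta$.

By (A.2), a $\delta$-net of the unit sphere in the first $r+1$ coordinates contains a $w$ with regret at most $C\delta^{1/3}$. The size of this net does not depend on $p$. Query $E[\Gamma g_w(X)]$ within $\delta$ for each member and select the largest answer. By (4.2), the selected rule has regret at most $C\delta^{1/3}$.

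Finally, choose $\delta$ so that $C\delta^{1/3}\le\pi\varepsilon/12$, and form the interval as in Part 2. It is honest and $\varepsilon$-tight, with $n,N\le C'p^4$. ∎
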